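\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{Nonparametric inference from widely spaced\\ M/G/1 workload observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacobovic and Kobzantsev (2026) showed that $n$ observations of an M/G/1 workload, taken at a fixed spacing $\delta$, determine the service-time distribution at an almost parametric rate, whatever the load $\rho$. We ask how large $\delta$ may be as a function of $n$. The answer depends sharply on the load.

For widely spaced observations and $\beta$-H\"older service-time distributions, we prove that the pointwise minimax risk has exact order $N^{-\beta/(2\beta+1)}$, where $N$ is the expected number of observations that find the server idle. The result is uniform across the transition from stability to overload. With finite variance, a stable queue can be learned at any spacing, and a critical queue can be learned if and only if $\delta=o(n)$. At polynomial spacings, an overloaded queue requires in addition that $(\rho-1)\delta\to0$.

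One estimator attains all these rates without knowing the load. The lower bound rests on a Hellinger estimate for the transition kernel, which confines the available information to the vicinity of the reflecting boundary.
\end{abstract}

\noindent Nonparametric estimation, Minimax risk, Sparse sampling, Heavy traffic, Null recurrence, M/G/1 queue.

\section{Introduction}

Suppose that the workload of an M/G/1 queue is recorded at times $0,\delta,\ldots,n\delta$, and that the service-time distribution $B(\cdot)$ is to be estimated at a point $w>0$. Jacobovic and Kobzantsev \cite{JK} obtained the risk bound $\mathcal O(\log n/\sqrt n)$ with no stability assumption. They keep the sampling intervals that begin above level $\delta$, on which there is no reflection, and decompound the resulting increments. As noted in \cite[Remark~3]{JK}, this works for each fixed $\delta$.

In this paper we ask how rarely the queue may be observed. Once $\delta$ grows like a power of $n$, decompounding cannot succeed, because the increments of the input reveal only finitely many moments of $B$. A stable queue can still be learned from its stationary law. A critical or overloaded queue has no stationary law, so it is not clear that anything is left to use.

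What is left is the part of the sample that screening discards. At every load, the observations near zero have an approximately fixed profile, which determines $B$. Their number is governed by the expected number $N$ of idle observations. We prove that the minimax risk over a $\beta$-H\"older class is of order $N^{-\beta/(2\beta+1)}$. For service times of finite variance, $N$ is of order
\begin{equation}\label{eq:Nstar}
N^*(n,\delta,\rho)\equiv
\begin{cases}
1+(1-\rho)n+\sqrt{n/\delta}, & \rho\le1,\\[4pt]
1+\min\left\{\sqrt{n/\delta},\ \dfrac1{(\rho-1)\delta}\right\}, & \rho>1.
\end{cases}
\end{equation}
The upper bound holds for all $\delta\ge1$. The lower bound holds for $\delta\ge A\log n$ if the queue is at most slightly overloaded, and for polynomially growing $\delta$ at any load. No logarithmic factor separates the two. In particular, at $\rho=1$ the optimal rate is
\[
(\delta/n)^{\beta/(4\beta+2)}.
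\]

Two points require work. For the upper bound, the cycles between idle observations must be controlled uniformly in $\delta$ and $\rho$, although they may have infinite mean length or never end. For the lower bound, one must show that the observations far from zero are useless. At critical load these are nearly all of the observations, and the queue may have emptied many times between two of them.

\medskip
\noindent\textbf{Related literature.}
Hansen and Pitts \cite{HP} introduced this observation scheme and inverted the Pollaczek--Khinchine formula for a stable queue. Our estimator uses the same inversion, normalized by the number of idle observations so that it remains meaningful when $\rho\ge1$. Nieman, Mandjes and Ravner \cite{NMR} estimate the L\'evy exponent of a stable storage system by a ratio that also involves the idle count. They prove consistency at any fixed spacing and asymptotic normality at high frequency. Poisson sampling of stable queues is treated by Ravner, Boxma and Mandjes \cite{RBM} and by Ravner \cite{Ravner}. We know of no earlier risk bounds for a queue observed at growing spacings.

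Growing spacings have been studied for compound Poisson processes without reflection. Duval and Hoffmann \cite{DH} analyze a parametric model across time scales. Duval and Kappus \cite{DK} obtain consistent decompounding for spacings up to a small multiple of $\log n$. Duval \cite{Duval} proves impossibility results at polynomial spacings, and the idea of using jump laws with many common moments is taken from there. With reflection, common moments no longer make two models indistinguishable, and our task is to measure how much information remains.

The number of regenerations is known to act as a sample size in kernel estimation for null recurrent chains; see Karlsen and Tj\o stheim \cite{KT}. That theory concerns a fixed recurrent chain. Here the chain changes with $n$ and may be transient.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:estimator} defines the estimator. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} describes what they leave open.

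\medskip
\noindent\textbf{Notation.}
We write $D$ for the derivative in the space variable and $\|\cdot\|_1$ for the $L^1$-norm of a function or the variation norm of a signed measure. The unit mass at zero is $\iota$, and $e^{*f}\equiv\iota+\sum_{j\ge1}f^{*j}/j!$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $\delta$. The relation $f\asymp g$ means $cg\le f\le Cg$. Throughout, $w>0$ and $\beta\ge1$ are fixed, and
\[
\kappa\equiv\frac{\beta}{2\beta+1}\in\left[\tfrac13,\tfrac12\right).
\]
With $\ell$ the largest integer strictly below $\beta$, the norm $\|f\|_{C^\beta}$ is the sum of the suprema of $|f|,\ldots,|D^\ell f|$ and the $(\beta-\ell)$-H\"older constant of $D^\ell f$, all taken on $[0,w+1]$.

\section{Problem description}\label{sec:problem}

The input $J$ is a compound Poisson process with rate $\lambda$ and jump distribution $B$, where $B(0)=0$. The load is $\rho\equiv\lambda\int y\dd B(y)$. Put $Z_t\equiv J_t-t$. Under $\PP_x$, the workload $W$ is the reflection of $x+Z$ at the origin. The initial level $x\ge0$ is fixed, and the data are
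\[
Y_k\equiv W_{k\delta},\qquad 0\le k\le n,
\]
where $n\ge1$ and $\delta\ge1$. Define
\[
p_x(t)\equiv\PP_x(W_t=0),\qquad N=N(\lambda,B)\equiv\sum_{k=0}^np_0(k\delta)\ge1.
\]

For $L\ge1$, let $\mathcal C$ consist of the pairs $(\lambda,B)$ with $1/L\le\lambda\le L$ and $\|B\|_{C^\beta}\le L$. This places no restriction on $B$ beyond $w+1$. Let $\mathcal C_\rho$ consist of the pairs in $\mathcal C$ with load $\rho$ and $\int y^2\dd B(y)\le L$. The minimax risk is
\[
\mathcal R(n,\delta,\rho)\equiv\inf_{\widehat B}\sup_{(\lambda,B)\in\mathcal C_\rho}\E_x|\widehat B-B(w)|,
\]
where the infimum runs over all measurable functions of $Y_0,\ldots,Y_n$.

We use three classical facts; see \cite{Asmussen,Benes,Takacs}. First, $W_t$ is pathwise nondecreasing in $x$, and under $\PP_0$ it has the law of $\sup_{s\le t}Z_s$. Hence
\begin{equation}\label{eq:monotone}
\PP_x(W_t\le y)\le\PP_0(W_s\le y),\qquad 0\le s\le t,\quad x,y\ge0.
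\end{equation}
Second, the ballot theorem gives Tak\'acs' formula
\begin{equation}\label{eq:Takacs}
p_x(t)=\E\left[(1-J_t/t)\one_{\{J_t\le t-x\}}\right],\qquad t>0.
\end{equation}
Third, suppose that $B$ has a density that is smooth on $\mathbb R$ with integrable derivatives, and let $g_s$ be the density of the absolutely continuous part of the law of $J_s$. Bene\v s' formula then states that, for $y>0$,
\begin{equation}\label{eq:Benes}
\PP_x(W_t>y)=\PP(x+Z_t>y)+\int_0^tp_x(t-s)\,g_s(y+s)\dd s.
\end{equation}

\section{Estimator construction}\label{sec:estimator}

\subsection{The boundary profile}

For $y\ge0$, put
\[
H(y)\equiv\lambda[1-B(y)],\qquad u\equiv\sum_{j\ge1}H^{*j},\qquad U(y)\equiv1+\int_0^yu(z)\dd z.
\]
At every load we have $0\le u(y)\le\lambda e^{\lambda y}$, $U(y)\le e^{\lambda y}$, and
\begin{equation}\label{eq:renewal}
H+H*u=u.
\end{equation}
Thus $u$ determines $H$, and hence $B(w)=1-H(w)/H(0)$. If $\rho<1$, then $(1-\rho)U$ is the stationary distribution function. If $\rho\ge1$, then $U$ is unbounded, but we only need it on $[0,w+1]$.

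For $(\lambda,B)\in\mathcal C$ and $j\le\ell$, differentiating \eqref{eq:renewal} gives
\[
D^ju=D^jH+\sum_{i<j}D^iH(0)\,D^{j-1-i}u+(D^jH)*u.
\]
By induction on $j$, it follows that $\|u\|_{C^\beta}\le C$ uniformly over $\mathcal C$.

\subsection{Cycles between idle observations}

Let $\sigma_0<\sigma_1<\cdots$ be the indices $k\ge0$ with $Y_k=0$, with $\sigma_j=\infty$ once they are exhausted. The number of completed cycles in the sample is
\[
\Gamma\equiv\#\{j\ge1:\sigma_j\le n\}.
\]
If $\Gamma=0$, set $B_n(w)\equiv0$. Otherwise let $M$ be the largest power of two not exceeding $\Gamma$.

Fix a kernel $K\in C^1(\mathbb R)$ supported in $[0,1]$, with $\int K=1$ and $\int z^jK(z)\dd z=0$ for $1\le j\le\ell$. With $h_m\equiv m^{-1/(2\beta+1)}$, define
\begin{equation}\label{eq:uhat}
\widehat u_m(y)\equiv\frac1{mh_m}\sum_{\sigma_0\le k<\sigma_m}K\!\left(\frac{Y_k-y}{h_m}\right),\qquad0\le y\le w.
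\end{equation}
Let $\overline u$ be $\widehat u_M$ with its values truncated to $[0,Le^{Lw}]$. Let $\widehat H$ be the unique bounded solution on $[0,w]$ of the Volterra equation $\widehat H+\widehat H*\overline u=\overline u$. The estimator is
\[
B_n(w)\equiv1-\frac{\widehat H(w)}{\widehat H(0)\vee L^{-1}}.
\]
It uses $\beta$ and $L$, but not $\lambda$, $\rho$ or $\delta$.

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $0<\rho_-<1<\rho_+$ and $0<a\le1/2$, and let $L$ be sufficiently large in terms of $w,\beta,\rho_-,\rho_+$. There are constants $A,c,C>0$ such that, for all $n\ge1$, $\delta\ge1$ and $\rho\in[\rho_-,\rho_+]$,
\[
\mathcal R(n,\delta,\rho)\le\sup_{\mathcal C_\rho}\E_x|B_n(w)-B(w)|\le C\,N^*(n,\delta,\rho)^{-\kappa}.
\]
If moreover $\delta\ge A\log n$, and either $\rho\le1+n^{-a}$ or $\delta\ge n^a$, then
\[
\mathcal R(n,\delta,\rho)\ge c\,N^*(n,\delta,\rho)^{-\kappa}.
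\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $\delta_n\ge1$ be any sequence.
\begin{enumerate}
\item[(i)] For fixed $\rho\in[\rho_-,1)$, we have $\mathcal R(n,\delta_n,\rho)=\mathcal O(n^{-\kappa})$.
\item[(ii)] $\mathcal R(n,\delta_n,1)\to0$ if and only if $\delta_n=o(n)$.
\item[(iii)] If $\rho_n\in(1,\rho_+]$ and $\delta_n\ge n^a$, then $\mathcal R(n,\delta_n,\rho_n)\to0$ if and only if $\delta_n=o(n)$ and $(\rho_n-1)\delta_n\to0$.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:main} follows from two results that require no moments at all.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $w,\beta,L,x$ and $K$, such that for all $(\lambda,B)\in\mathcal C$, $n\ge1$ and $\delta\ge1$,
\[
\E_x|B_n(w)-B(w)|\le C\,N(\lambda,B)^{-\kappa}.
\]
\end{theorem}

Call $B$ \emph{regular} if it has a density $b\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, has integrable derivatives of all orders, and satisfies $b(w)>0$. The next result shows that Theorem~\ref{thm:upper} is sharp near every regular distribution, even if $\lambda$ and $\rho$ are known.

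\begin{theorem}\label{thm:lower}
Let $B$ be regular, let $\Lambda\subset(0,\infty)$ be compact, and let $a,\varepsilon\in(0,1]$. There are constants $A,c>0$ with the following property. Suppose that $\lambda\in\Lambda$, $n\ge1$ and $\delta\ge1$ satisfy
\begin{equation}\label{eq:sparse}
\delta\ge A\log n,\qquad \delta\,N(\lambda,B)\ge an^a.
\end{equation}
Then there is a distribution $\widetilde B$ that equals $B$ outside $(0,w+1)$, has the same first two moments, and satisfies $\|\widetilde B-B\|_{C^\beta}\le\varepsilon$, such that for every estimator $\widehat B$,
\[
\max_{F\in\{B,\widetilde B\}}\E_x^{\lambda,F}|\widehat B-F(w)|\ge c\,N(\lambda,B)^{-\kappa}.
\]
\end{theorem}

\begin{remark}\label{rem:input}
If $\delta_n\ge n^a$, then no estimator based on the exact input values $J_{\delta_n},\ldots,J_{n\delta_n}$ is consistent over $\mathcal C_\rho$. This is the phenomenon found in \cite{Duval}, and it also follows from Lemma~\ref{lem:free} below. So for a critical queue with $n^a\le\delta_n=o(n)$, the service-time distribution can be recovered from the sampled workload but not from the sampled input.
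\end{remark}

\begin{remark}\label{rem:heavy}
Heavy tails allow sparser sampling. Suppose that $\rho=1$ and that $y^\alpha[1-B(y)]$ has a finite positive limit for some $\alpha\in(1,2)$. We show in Section~\ref{sec:count} that $N\asymp1+(n/\delta^{\alpha-1})^{1/\alpha}$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, for local perturbations of a regular $B$ of this kind, the condition $\delta=o(n)$ is replaced by $\delta=o(n^{1/(\alpha-1)})$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Outline of the proofs}

Lemma~\ref{lem:occupation} shows that the mean occupation measure of a cycle is within $\mathcal O(1/N)$ of $U$, even if the queue is transient. Lemmas~\ref{lem:taboo} and~\ref{lem:cycles} use a coupling to control the variance of a cycle and the number of cycles. Together they give Theorem~\ref{thm:upper}.

For Theorem~\ref{thm:lower}, we add to $B$ a bump of width $h$ and height of order $h^\beta$ with many vanishing moments. Lemma~\ref{lem:step} shows that the squared Hellinger distance for one transition is at most of order $h^{2\beta+1}$ times a weight concentrated near the boundary, plus a negligible term. These weights sum to $\mathcal O(N)$. Theorem~\ref{thm:main} then follows by evaluating $N$.

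\subsection{The occupation measure of a cycle}

Let $\xi\equiv\inf\{k\ge1:Y_k=0\}$, and define
\[
V(y)\equiv\E_0\sum_{0\le k<\xi}\one_{\{Y_k\le y\}},\quad
G_m(y)\equiv\sum_{k=0}^m\PP_0(Y_k\le y),\quad
R_t(y)\equiv\int_0^t\PP_0(W_s\le y)\dd s.
\]
Thus $N=G_n(0)$. The last integrand is nonincreasing by \eqref{eq:monotone}, so
\begin{equation}\label{eq:Riemann}
0\le G_m(y)-R_{m\delta}(y)/\delta\le1.
\end{equation}

\begin{lemma}\label{lem:occupation}
For every $(\lambda,B)$ and $y\ge0$,
\[
|V(y)-U(y)|\le\frac{(1+y)U(y)}N,\qquad G_n(y)\le2e^\lambda(1+y)N.
\]
\end{lemma}

\begin{proof}
Between jumps, $W_t\wedge y$ decreases at rate $\one_{\{0<W_t\le y\}}$. Its jumps are compensated at rate $\int_0^{(y-W_t)^+}H(v)\dd v$. Therefore
\[
\E_0(W_t\wedge y)=R_t(0)-R_t(y)+(H*R_t)(y).
\]
The solution of this renewal equation is
\[
R_t(y)=\int_{[0,y]}\left\{R_t(0)-\E_0[W_t\wedge(y-z)]\right\}U({\rm d}z),
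\]
and hence
\begin{equation}\label{eq:RU}
0\le U(y)R_t(0)-R_t(y)\le yU(y).
\end{equation}
Since $\delta\ge1$, combining \eqref{eq:Riemann} and \eqref{eq:RU} gives
\begin{equation}\label{eq:GU}
|G_m(y)-U(y)G_m(0)|\le(1+y)U(y).
\end{equation}

Let $V_i$ be defined as $V$, with the sum restricted to $k\le i$. Decomposing at the last idle observation gives $G_m(y)=\sum_{j=0}^mp_0(j\delta)V_{m-j}(y)$. Thus
\[
V_i(y)G_{m-i}(0)\le G_m(y)\le V(y)G_m(0).
\]
For fixed $i$, we have $G_{m-i}(0)/G_m(0)\to1$ as $m\to\infty$, whether or not $G_m(0)$ is bounded. So $G_m(y)/G_m(0)\to V(y)$. Since $G_m(0)\ge N$ for $m\ge n$, the first claim follows from \eqref{eq:GU}.

Next, $R_t(y)=\E(T_y\wedge t)$, where $T_y\equiv\inf\{s:Z_s>y\}$. By the strong Markov property, this is subadditive in $y$. With \eqref{eq:RU}, we get $R_t(y)\le(1+y)R_t(1)\le(1+y)e^\lambda R_t(0)$. The second claim now follows from \eqref{eq:Riemann}.
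\end{proof}

\subsection{Coupling}

Let $\tau\equiv\inf\{t\ge0:W_t=0\}$. On $\{\tau<\infty\}$, condition on the path up to $\tau$. Then $(Y_{\lceil\tau/\delta\rceil+k})_{k\ge0}$ is the sampled chain with initial law $\mu=\PP_0(W_s\in\cdot)$, for some $s\in[0,\delta)$. By \eqref{eq:monotone}, $\mu$ is stochastically smaller than the law of $Y_1$ under $\PP_0$. Feeding both queues with the same input shows that
\begin{equation}\label{eq:coupling}
\text{$\sigma_0$ under $\PP_\mu$ is stochastically smaller than $\xi-1$ under $\PP_0$.}
\end{equation}

\begin{lemma}\label{lem:taboo}
Uniformly over $\mathcal C$ and $z\ge0$,
\[
\E_z\sum_{0\le k<\sigma_0}\one_{\{Y_k\le w+1\}}\le C.
\]
\end{lemma}

\begin{proof}
Put $v\equiv\lceil w+1\rceil$. From any level in $[0,v]$, the queue empties within $v$ time units with probability at least $e^{-\lambda v}$. So within each residue class modulo $v$, the indices with $k\delta<\tau$ and $Y_k\le v$ number at most $e^{\lambda v}$ in expectation. The observations before $\tau$ therefore contribute at most $ve^{\lambda v}$.

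For the remaining observations, take $\mu$ as above and $\theta\in(0,1)$, and put $\Phi\equiv\sum_{k\ge0}\theta^k\PP_0(Y_k\le v)$. By the strong Markov property, \eqref{eq:monotone} and \eqref{eq:coupling},
\begin{align*}
\E_\mu\sum_{k<\sigma_0}\theta^k\one_{\{Y_k\le v\}}
&=\sum_{k\ge0}\theta^k\PP_\mu(Y_k\le v)-\Phi\,\E_\mu\theta^{\sigma_0}\\
&\le(1-\E_0\theta^\xi)\Phi=\E_0\sum_{k<\xi}\theta^k\one_{\{Y_k\le v\}}\le V(v).
\end{align*}
Let $\theta\uparrow1$, and note that $V(v)\le C$ by Lemma~\ref{lem:occupation}.
\end{proof}

\begin{lemma}\label{lem:cycles}
We have $\E_x\Gamma\le N$, and $\PP_x(\Gamma<j)\le8(1+x)j/N$ for all integers $j\ge1$.
\end{lemma}

\begin{proof}
The first claim follows from $p_x\le p_0$. For the second, we may assume $N\ge2$. Let $\xi_0,\xi_1,\ldots$ be independent copies of $\xi$ under $\PP_0$. The first $i$ with $\xi_1+\cdots+\xi_i>n$ has mean $N$, and the sum of $\xi_1\wedge n,\ldots,\xi_i\wedge n$ is then at most $2n$. Wald's identity gives the standard truncated-mean bound $\E(\xi_1\wedge n)\le2n/N$; compare \cite{Erickson}. By \eqref{eq:coupling} and Markov's inequality,
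\begin{align*}
\PP_x(\Gamma<j)=\PP_x(\sigma_j>n)&\le\PP_x(\tau>n\delta/2)+\PP(\xi_0+\cdots+\xi_j>n/2)\\
&\le\PP_x(\tau>n\delta/2)+4(j+1)/N.
\end{align*}

If $x=0$, then $\tau=0$. Let $x>0$. Under $\PP_0$, the idle time up to $t$ equals $-\inf_{s\le t}Z_s$. Also, the emptying time from level $ix$ is a sum of $i$ independent emptying times from level $x$. Hence
\[
R_t(0)=\int_0^\infty\PP_z(\tau\le t)\dd z\le x\sum_{i\ge0}\PP_x(\tau\le t)^i=\frac x{\PP_x(\tau>t)}.
\]
By \eqref{eq:monotone} and \eqref{eq:Riemann}, $R_{n\delta/2}(0)\ge R_{n\delta}(0)/2\ge(N-1)/2\ge N/4$. So $\PP_x(\tau>n\delta/2)\le4x/N$.
\end{proof}

\subsection{Risk bound: proof of Theorem~\ref{thm:upper}}

The $j$th cycle is $(Y_k)_{\sigma_{j-1}\le k<\sigma_j}$. If $\sigma_{j-1}=\infty$, replace it by an independent copy of $(Y_k)_{k<\xi}$ under $\PP_0$. The cycles are then i.i.d., possibly of infinite length. This defines $\widehat u_m$ for every $m$ and does not change the estimator.

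Fix $m$ and $y\in[0,w]$. Write $h=h_m$ and $f(z)\equiv h^{-1}K((z-y)/h)$. The function $f$ vanishes outside $(0,w+1)$, and both $f$ and $|f|$ have total variation at most $C/h$. Integration by parts and Lemma~\ref{lem:occupation} allow us to replace $V$ by $U$ at a cost $C/(hN)$. Since $\|u\|_{C^\beta}\le C$, we obtain
\[
\left|\int f\dd V-u(y)\right|\le C\left(h^\beta+\frac1{hN}\right),\qquad
\int|f|\dd V\le C\left(1+\frac1{hN}\right).
\]
By the Markov property and Lemma~\ref{lem:taboo},
\[
\E_0\Big(\sum_{k<\xi}f(Y_k)\Big)^2
\le2\int|f|\dd V\cdot\sup_{z>0}\E_z\sum_{k<\sigma_0}|f(Y_k)|
\le\frac Ch\left(1+\frac1{hN}\right).
\]
Now $\widehat u_m(y)$ is an average of $m$ independent cycle sums, each with mean $\int f\dd V$. Since $h^\beta=(mh)^{-1/2}=m^{-\kappa}$ and $1/h=m^{1-2\kappa}$, it follows that
\begin{equation}\label{eq:fixedm}
\left(\E_x|\widehat u_m(y)-u(y)|^2\right)^{1/2}\le C\left(m^{-\kappa}+m^{1-2\kappa}/N\right).
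\end{equation}

For $m$ a power of two, Lemma~\ref{lem:cycles} gives $\PP_x(m\le\Gamma<2m)\le C\min\{m/N,N/m\}$. By Cauchy--Schwarz and \eqref{eq:fixedm},
\begin{equation}\label{eq:randomm}
\E_x|\widehat u_M(y)-u(y)|\one_{\{\Gamma\ge1\}}
\le C\sum_{m=1,2,4,\ldots}\min\Big\{\frac mN,\frac Nm\Big\}^{1/2}\Big(m^{-\kappa}+\frac{m^{1-2\kappa}}N\Big)\le CN^{-\kappa}.
\end{equation}
The last step uses that $\kappa$ and $1-2\kappa$ both lie in $(0,1/2)$.

Put $e\equiv\overline u-u$, so that $|e|\le|\widehat u_M-u|$. Subtracting \eqref{eq:renewal} from the equation for $\widehat H$ gives
\[
(\widehat H-H)+(\widehat H-H)*\overline u=e-H*e.
\]
As $\overline u$ and $H$ are bounded, Gronwall's inequality yields $|\widehat H(y)-H(y)|\le|e(y)|+C\int_0^w|e|$. Since $H(0)=\lambda\ge1/L$, on $\{\Gamma\ge1\}$ we have
\[
|B_n(w)-B(w)|\le C\Big(|e(0)|+|e(w)|+\int_0^w|e(y)|\dd y\Big).
\]
The theorem follows from \eqref{eq:randomm} and $\PP_x(\Gamma=0)\le C/N$. \qed

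\subsection{Smoothness of the transient law}

From here to the end of Section~\ref{sec:testing}, $B$ is regular, $\lambda\in\Lambda$ and $\nu\equiv\lambda b$. Thus $g_s=e^{-\lambda s}(e^{*s\nu}-\iota)$. Constants may depend on $w,\beta,B,\Lambda,a$ and on the orders of the derivatives involved. Fix $h_0\in(0,1/2]$ such that $b\ge b(w)/2$ on $[w-2h_0,w+2h_0]$.

By \eqref{eq:Takacs},
\[
p_z(t)=e^{-\lambda t}\one_{\{t\ge z\}}+\pi_z(t),\qquad
\pi_z(t)\equiv\int_z^\infty\frac vt\,g_t(t-v)\dd v.
\]
The integrand is smooth in $(t,v)$ for $t>0$ and vanishes for $v\ge t$. Hence $\pi_z$ is smooth on $(0,\infty)$.

\begin{lemma}\label{lem:smooth}
Let $i,k\ge0$ be integers.
\begin{enumerate}
\item[(i)] For $s\ge0$, we have $\|D^kg_s\|_1\le C(1+s)^{-k/2}$ and $\|\partial_s^iD^kg_s\|_1\le C$.
\item[(ii)] For $t\ge1/2$ and $z\ge0$, we have $|\pi_z^{(k)}(t)|\le C[\pi_z(t)+e^{-ct}]$.
\end{enumerate}
\end{lemma}

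\begin{proof}
Write $\nu=\nu_1+\nu_2$. Here $\nu_1$ is the square of a fixed nonzero smooth function supported in $[w-h_0,w+h_0]$, chosen so that $\nu_1\le\nu/2$ for all $\lambda\in\Lambda$. Then $|D^j\nu_1|\le C\nu_2$ pointwise for each $j$. Put $\lambda_1\equiv\int\nu_1$ and expand
\[
g_s=\sum_{(l,m)\ne(0,0)}g_s^{l,m},\qquad
g_s^{l,m}\equiv e^{-\lambda s}\frac{s^{l+m}}{l!\,m!}\,\nu_1^{*l}*\nu_2^{*m}.
\]
The norms $\|g_s^{l,m}\|_1$ are the joint probabilities of two independent Poisson variables with means $\lambda_1s$ and $(\lambda-\lambda_1)s$.

(i) Placing all derivatives on one factor gives $\|D^kg_s^{l,m}\|_1\le C\|g_s^{l,m}\|_1$. The density $\nu_1/\lambda_1$ has finite Fisher information $I$. By Stam's inequality \cite{Stam}, its $j$-fold convolution has Fisher information at most $I/j$, so the derivative of that convolution has $L^1$-norm at most $\sqrt{I/j}$. For $l\ge k\ge1$, split $\nu_1^{*l}$ into $k$ nearly equal blocks and differentiate each block once. In all cases we obtain
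\[
\|D^kg_s^{l,m}\|_1\le C(1+l)^{-k/2}\|g_s^{l,m}\|_1.
\]
Summing over $(l,m)$ proves the first bound. The second follows by iterating $\partial_sg_s=\nu*g_s-\lambda g_s+e^{-\lambda s}\nu$.

(ii) Call $(l,m)$ typical if $l\ge\lambda_1t/2$ and $l+m\le2\lambda t$. For typical pairs, each $t$-derivative of $e^{-\lambda t}t^{l+m}$ is bounded by $Ce^{-\lambda t}t^{l+m}$. Moreover, for $j\ge1$, the bound $|D^j\nu_1|\le C\nu_2$ gives
\[
|D^jg_t^{l,m}|\le C\,\frac{m+1}l\,g_t^{l-1,m+1}\le Cg_t^{l-1,m+1}.
\]
For the other pairs, $\|\partial_t^iD^jg_t^{l,m}\|_1\le C(1+l+m)^i\|g_t^{l,m}\|_1$. By Poisson tail bounds, these norms sum to at most $Ce^{-ct}$. So for all $i,j\ge0$,
\[
|\partial_t^iD^jg_t|\le Cg_t+f_t,\qquad\text{where }\|f_t\|_1\le Ce^{-ct}.
\]
Now differentiate $\pi_z$ under the integral sign, using $t\ge1/2$ and the fact that $v/t\le1$ on the support of the integrand.
\end{proof}

\subsection{The alternative distribution}

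Fix an integer $r\ge(2\beta+1)/a$ and put $d\equiv2r+3$. Fix a smooth function $\varphi$ with compact support in $(-1,1)$ and $D^d\varphi(0)=1$. For $0<h\le h_0$ and $0<\gamma\le\gamma_0$, define
\[
\psi(y)\equiv\gamma h^{\beta+d}\varphi\Big(\frac{y-w}h\Big),\qquad
\zeta\equiv D^d\psi,\qquad\eta\equiv D\zeta,\qquad\widetilde B\equiv B+\zeta/\lambda.
\]
Then
\begin{equation}\label{eq:psi}
\|D^j\psi\|_\infty\le C\gamma h^{\beta+d-j},\qquad\|D^j\psi\|_1\le C\gamma h^{\beta+d+1-j},\qquad\|\zeta\|_{C^\beta}\le C\gamma.
\end{equation}
Since $\beta\ge1$, we can choose $\gamma_0\le1$ so that $|\eta|\le\nu/4$ and $\|\widetilde B-B\|_{C^\beta}\le\varepsilon$. Then $\widetilde B$ is a distribution function with the same first $d$ moments as $B$, the new input has L\'evy density $\nu+\eta$, and
\begin{equation}\label{eq:separation}
\widetilde B(w)-B(w)=\gamma h^\beta/\lambda.
\end{equation}
A tilde marks quantities computed under $(\lambda,\widetilde B)$. The constants below do not depend on $h$ or $\gamma$. Write
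\[
\omega(t)\equiv h^r(1+t)^{-r}+e^{-ct},
\]
where $c$ may be decreased finitely many times.

\begin{lemma}\label{lem:free}
We have $\widetilde g_s-g_s=S_s+\Delta_s$, where $S_s\equiv e^{-\lambda s}\sum_{j\ge1}s^j\eta^{*j}/j!$ and, for $i=0,1$,
\[
\|D^iS_s\|_1\le C\gamma e^{-\lambda s/2},\qquad\|D^i\Delta_s\|_1\le C\gamma h^r(1+s)^{-r-1}.
\]
In particular, $\|D^i(\widetilde g_s-g_s)\|_1\le C\gamma\omega(s)$ for $i=0,1$.
\end{lemma}

\begin{proof}
The bound on $S_s$ follows from $\|D^i\eta\|_1\le C\gamma$ and $\|\eta\|_1\le\lambda/4$. Since $\widetilde g_s-g_s=e^{-\lambda s}e^{*s\nu}*(e^{*s\eta}-\iota)$, we have
\[
\Delta_s=g_s*(e^{*s\eta}-\iota)=s\int_0^1\eta*g_s*e^{*\theta s\eta}\dd\theta.
\]
Factoring a difference of squares gives
\[
g_s*e^{*\theta s\eta}=g_{s/2}*\left[e^{-\lambda s/2}e^{*s(\nu/2+\theta\eta)}+e^{-\lambda s/2}e^{*\theta s\eta}\right].
\]
The first measure in brackets is a probability measure, and the second has norm at most one. As $\eta=D^{d+1}\psi$, it follows that $\|D^i\Delta_s\|_1\le2s\|\psi\|_1\|D^{d+1+i}g_{s/2}\|_1$. Now apply \eqref{eq:psi} and Lemma~\ref{lem:smooth}(i).
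\end{proof}

Take $h=h_0$ and $\gamma=\gamma_0$ for a moment. If $\delta\ge n^a$, the laws of $n$ input increments under the two models are at total variation distance at most $Cn\omega(\delta)\to0$, while \eqref{eq:separation} stays fixed. With $B$ chosen as at the end of Section~\ref{sec:count}, this proves Remark~\ref{rem:input}.

\subsection{The information in one transition}

For $z\ge0$ and $t\ge1$, let $\mu$ and $\widetilde\mu$ be the laws of $W_t$ started from $z$ in the two models, and put
\[
\mathfrak h_t^2(z)\equiv\int\big(\sqrt{{\rm d}\mu}-\sqrt{{\rm d}\widetilde\mu}\,\big)^2.
\]

\begin{lemma}\label{lem:step}
For all $z\ge0$ and $t\ge1$,
\begin{equation}\label{eq:step}
\mathfrak h_t^2(z)\le C\gamma h^{2\beta+1}\left[p_z(t)+\int_0^{t/2}\frac{p_z(t-s)}{(1+s)^2}\dd s+\frac1{(1+z)^2}\right]+C\gamma\omega(t).
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p_z$, $\pi=\pi_z$ and $q\equiv\widetilde p_z-p_z$. Call a function or signed measure \emph{small} if its norm $\|\cdot\|_1$ is bounded by the right-hand side of \eqref{eq:step}. We show that $\mu-\widetilde\mu$ is small apart from one term supported in $[w-h,w+h]$. Recall that $r\ge2\beta+1$.

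\smallskip
\noindent\emph{Step 1: decomposition.}
By \eqref{eq:Takacs} and Lemma~\ref{lem:free},
\begin{equation}\label{eq:q}
q(s)=\int_0^{(s-z)^+}(1-v/s)(S_s+\Delta_s)(v)\dd v,\qquad|q(s)|\le C\gamma\omega(s).
\end{equation}
So the difference of the atoms at zero is small. The difference of the two laws of $z+Z_t$ is also small, by Lemma~\ref{lem:free}. Differentiating \eqref{eq:Benes} in $y$ shows that the rest of $\mu-\widetilde\mu$ has density $I_1+I_2+I_3+I_4$ on $(0,\infty)$, where
\begin{align*}
I_1(y)&\equiv\int_0^tq(t-s)\,D(\widetilde g_s-g_s)(y+s)\dd s,&
I_2(y)&\equiv\int_0^tp(t-s)\,D\Delta_s(y+s)\dd s,\\
I_3(y)&\equiv\int_0^tq(s)\,Dg_{t-s}(y+t-s)\dd s,&
I_4(y)&\equiv\int_0^tp(t-s)\,DS_s(y+s)\dd s.
\end{align*}
We have $\|I_1\|_1\le C\gamma^2\int_0^t\omega(t-s)\omega(s)\dd s\le C\gamma\omega(t/2)$, so $I_1$ is small. Splitting the integral at $t/2$ and using Lemma~\ref{lem:free} shows that $I_2$ is small.

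For the other two terms, take a smooth cutoff $\chi$ with values in $[0,1]$, equal to one on $[0,t/4]$ and to zero on $[t/2,\infty)$. Since $t\ge1$, its derivatives can be bounded independently of $t$. For $j\ge2$, write
\begin{equation}\label{eq:fj}
\eta^{*j}=Df_j,\qquad f_j\equiv\zeta*\eta^{*(j-1)},\qquad\|f_j\|_1\le C\gamma h^{2\beta+1}(\lambda/4)^j.
\end{equation}
The bound follows from \eqref{eq:psi} and $\|\eta\|_1\le\lambda/4$. We also use the inequality $e^{-\lambda s/2}s^j/j!\le(2/\lambda)^j$.

\smallskip
\noindent\emph{Step 2: $I_3$ is small.}
In \eqref{eq:q}, write $q=q_0+\sum_{j\ge1}q_j$, where $q_0$ comes from $\Delta_s$ and $q_j$ from the $j$th term of $S_s$. All these functions vanish for $s\le z$. Lemma~\ref{lem:free} gives $\int|q_0|\le C\gamma h^r(1+z)^{-2}$. For $j\ge2$ and $s>z$, integration by parts gives
\[
q_j(s)=e^{-\lambda s}\frac{s^j}{j!}\left[\frac zsf_j(s-z)+\frac1s\int_0^{s-z}f_j(v)\dd v\right].
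\]
Hence $\int|q_j|\le2e^{-\lambda z/2}(2/\lambda)^j\|f_j\|_1$. By \eqref{eq:fj}, these bounds sum to at most $C\gamma h^{2\beta+1}e^{-\lambda z/2}$. Since $\|Dg_s\|_1\le C$, the contribution of $q-q_1$ to $I_3$ is small.

It remains to treat $q_1(s)=e^{-\lambda s}\int_0^{(s-z)^+}(s-v)\eta(v)\dd v$. Multiplying it by $\chi(s)$ changes its contribution by at most $C\gamma e^{-ct}$ in norm. Put
\[
\Xi(s,y)\equiv\chi(s)e^{-\lambda s}Dg_{t-s}(y+t-s),
\]
with $\Xi=0$ for $s\ge t/2$. By Lemma~\ref{lem:smooth}(i), $\|\partial_s^{d+1}\Xi(s,\cdot)\|_1\le Ce^{-\lambda s}$. Fubini's theorem and $d+1$ integrations by parts in $v$ show that the contribution of $\chi q_1$ is
\[
\int\eta(v)\int_z^\infty s\,\Xi(s+v,y)\dd s\dd v
=(-1)^{d+1}\int\psi(v)\int_z^\infty s\,\partial_s^{d+1}\Xi(s+v,y)\dd s\dd v.
\]
Its norm is at most $C\|\psi\|_1e^{-\lambda z/2}$, so it is small.

\smallskip
\noindent\emph{Step 3: the main term.}
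Replacing $p(t-s)$ by $\chi(s)\pi(t-s)$ changes $I_4$ in norm by at most
\[
C\gamma\int_0^t\left(e^{-\lambda(t-s)}+\one_{\{s>t/4\}}\right)e^{-\lambda s/2}\dd s\le C\gamma e^{-ct}.
\]
After this replacement, $I_4$ becomes
\[
\sum_{j\ge1}\int_0^\infty F_j(s)\,D\eta^{*j}(y+s)\dd s,\qquad
F_j(s)\equiv\chi(s)\pi(t-s)e^{-\lambda s}\frac{s^j}{j!}.
\]
By Lemma~\ref{lem:smooth}(ii), for $k\le d+2$ and all $j\ge1$,
\begin{equation}\label{eq:Fj}
|F_j^{(k)}(s)|\le C(2/\lambda)^je^{-\lambda s/2}\left[\pi(t-s)+e^{-ct}\right]\one_{\{s\le t/2\}}.
\end{equation}
For $j\ge2$ we have $F_j(0)=F_j'(0)=0$, so the $j$th term equals $\int_0^\infty F_j''(s)f_j(y+s)\dd s$. By \eqref{eq:fj}, \eqref{eq:Fj} and $\pi\le p$, the sum of these terms is small.

For $j=1$ we have $F_1(0)=0$ and $D\eta=D^{d+2}\psi$. After $d+2$ integrations by parts, this term equals
\begin{equation}\label{eq:boundary}
\sum_{i=1}^{d+1}(-1)^{i+1}F_1^{(i)}(0)\,D^{d+1-i}\psi(y)+(-1)^d\int_0^\infty F_1^{(d+2)}(s)\psi(y+s)\dd s.
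\end{equation}
The integral is small, by \eqref{eq:psi} and \eqref{eq:Fj}. The sum is supported in $[w-h,w+h]$ and is bounded by $C\gamma h^\beta[\pi(t)+e^{-ct}]$.

Put $\underline\pi\equiv\min_{0\le s\le h_0}\pi(t-s)$. Lemma~\ref{lem:smooth}(ii) with $k=1$ and Gronwall's inequality give $\pi(t)\le C(\underline\pi+e^{-ct})$. Truncating the sum in \eqref{eq:boundary} at the level $C\gamma h^\beta\underline\pi$ therefore leaves a small remainder. We have shown that
\begin{equation}\label{eq:split}
\mu-\widetilde\mu=f(y)\dd y+\varsigma,\qquad|f|\le C\gamma h^\beta\underline\pi\,\one_{[w-h,w+h]},\qquad\varsigma\text{ is small}.
\end{equation}

\smallskip
\noindent\emph{Step 4: conclusion.}
The workload is at $y$ at time $t$ if a job of size $y+s$ arrives to an empty system at time $t-s$ and no other job follows. So on $[w-h,w+h]$, the density $\mu'$ of $\mu$ satisfies
\[
\mu'(y)\ge\int_0^{h_0}p(t-s)e^{-\lambda s}\nu(y+s)\dd s\ge c\,\underline\pi.
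\]
For $v,v'\ge0$, we have $(\sqrt v-\sqrt{v'})^2\le\min\{|v-v'|,(v-v')^2/v\}$. Use the first bound where $\varsigma$ is the larger term of \eqref{eq:split} in absolute value, and the second bound elsewhere. This gives
\[
\mathfrak h_t^2(z)\le2\|\varsigma\|_1+4\int_{\{f\ne0\}}\frac{f(y)^2}{\mu'(y)}\dd y\le2\|\varsigma\|_1+C\gamma^2h^{2\beta+1}\underline\pi.
\]
Since $\underline\pi\le p(t)$, the lemma follows.
\end{proof}

\subsection{Lower bound: proof of Theorem~\ref{thm:lower}}\label{sec:testing}

Let $P$ and $\widetilde P$ be the laws of $(Y_0,\ldots,Y_n)$ in the two models, and put $\Sigma\equiv\sum_{k=0}^{n-1}\mathfrak h_\delta^2(Y_k)$. Expectations are taken under $P$. For $0\le s\le\delta/2$, the Markov property and \eqref{eq:monotone} give
\[
\E_x\,p_{Y_k}(\delta-s)=p_x((k+1)\delta-s)\le p_0(k\delta).
\]
By \eqref{eq:monotone} and Lemma~\ref{lem:occupation},
\[
\sum_{k=0}^{n-1}\E_x(1+Y_k)^{-2}\le\int_0^\infty\frac{2G_n(y)}{(1+y)^3}\dd y\le CN.
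\]
Lemma~\ref{lem:step} therefore yields
\[
\E_x\Sigma\le C\gamma\left[h^{2\beta+1}N+n(h/\delta)^r+ne^{-c\delta}\right].
\]
Take $h=h_0N^{-1/(2\beta+1)}$ and $A=1/c$. By \eqref{eq:sparse},
\[
h/\delta\le(\delta N)^{-1/(2\beta+1)}\le(an^a)^{-1/(2\beta+1)}.
\]
By the choice of $r$, all three terms in brackets are bounded. Thus $\E_x\Sigma\le C\gamma$.

Passing from $\Sigma$ to total variation is a standard use of the Hellinger process \cite[Chapter~V]{JS}; we include the argument. Let $\theta\equiv1/64$. Define a law $P'$ by drawing $Y_{k+1}$ from the perturbed kernel if $\sum_{i\le k}\mathfrak h_\delta^2(Y_i)\le\theta$, and from the original kernel otherwise. Normalize the geometric means of the conditional laws under $P$ and $P'$ to obtain a third path law. The Hellinger affinity of $P$ and $P'$ is the expectation, under that law, of $\prod[1-\mathfrak h_\delta^2(Y_k)/2]$, where the product runs over the perturbed steps. Every such product is at least $1-\theta/2$, so $d_{\rm TV}(P,P')\le\sqrt\theta$.

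The laws $P'$ and $\widetilde P$ coincide on $\{\Sigma\le\theta\}$. Hence $d_{\rm TV}(P',\widetilde P)\le P'(\Sigma>\theta)\le P(\Sigma>\theta)+\sqrt\theta$. For a sufficiently small fixed $\gamma$, we obtain
\[
d_{\rm TV}(P,\widetilde P)\le2\sqrt\theta+C\gamma/\theta\le1/2.
\]
By Le Cam's two-point argument \cite[Chapter~2]{Tsybakov}, the two risks of any estimator sum to at least $|\widetilde B(w)-B(w)|\,[1-d_{\rm TV}(P,\widetilde P)]$. By \eqref{eq:separation}, this is at least $cN^{-\kappa}$. \qed

\subsection{Counting idle observations: proof of Theorem~\ref{thm:main}}\label{sec:count}

We first show that $N\asymp N^*$ uniformly over the classes $\mathcal C_\rho$. Put $\overline J_t\equiv J_t-\rho t$. By \eqref{eq:Takacs},
\begin{equation}\label{eq:p0}
p_0(t)=t^{-1}\E\left[(1-\rho)t-\overline J_t\right]^+.
\end{equation}

For $t\ge1$ we have $\E|\overline J_t|\asymp\sqrt t$. The upper bound follows from $\E\overline J_t^2\le L^2t$. For the lower bound, note that $B(1/(4L))\le1/4$ and $1-B(2\sqrt L)\le1/4$. Let $X$ be the centered sum of the jumps up to time $t$ with sizes in $(1/(4L),2\sqrt L]$. Then $\E X^2\ge ct$ and $\E X^4\le Ct^2$. By the inequalities of Jensen and H\"older,
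\[
\E|\overline J_t|\ge\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge c\sqrt t.
\]

If $\rho\le1$, then \eqref{eq:p0} gives
\[
\max\{1-\rho,\ ct^{-1/2}\}\le p_0(t)\le1-\rho+Ct^{-1/2},\qquad t\ge1.
\]
Summing over $t=k\delta$ gives $N\asymp N^*$.

Let $\rho>1$. Since the jumps are positive, $\E e^{-\theta\overline J_t}\le e^{\theta^2L^2t/2}$ for $\theta\ge0$, and so $\PP(\overline J_t\le-v)\le e^{-v^2/(2L^2t)}$ for $v\ge0$. Now \eqref{eq:p0} gives
\[
ct^{-1/2}-(\rho-1)\le p_0(t)\le Ct^{-1/2}e^{-c(\rho-1)^2t},\qquad t\ge1.
\]
Comparing the sum over $t=k\delta$ with an integral gives $N\le CN^*$. Conversely, for a suitable $c_1\in(0,1]$, we have $p_0(k\delta)\ge c(k\delta)^{-1/2}$ whenever
\[
1\le k\le k_1\equiv\min\left\{n,\ \frac{c_1}{(\rho-1)^2\delta}\right\}.
\]
Thus $N\ge1+c\sqrt{\lfloor k_1\rfloor/\delta}\ge c(1+\sqrt{k_1/\delta})\ge cN^*$, where we used $\delta\ge1$.

The upper bound of Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:upper}. For the lower bound, fix a compactly supported regular $B$ with mean one, and take $\lambda=\rho$, $\Lambda=[\rho_-,\rho_+]$ and $\varepsilon=1$. For large $L$, both $(\lambda,B)$ and $(\lambda,\widetilde B)$ lie in $\mathcal C_\rho$. If $\rho\le1+n^{-a}$ or $\delta\ge n^a$, then \eqref{eq:Nstar} and $a\le1/2$ give $\delta N^*\ge n^a$, and hence $\delta N\ge cn^a$. So Theorem~\ref{thm:lower} applies with $\min\{a,c\}$ in place of $a$. \qed

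\medskip
Corollary~\ref{cor} follows from \eqref{eq:Nstar}. For necessity in (ii), pass to a subsequence on which $\delta_n\ge cn$. Along it, $N^*$ is bounded and eventually $\delta_n\ge A\log n$.

In the setting of Remark~\ref{rem:heavy}, \eqref{eq:p0} reads $p_0(t)=\E|\overline J_t|/(2t)$. Split the jumps at size $t^{1/\alpha}$, and bound the smaller ones through their variance and the larger ones through their mean. This gives $\E|\overline J_t|\le Ct^{1/\alpha}$ for $t\ge1$. The reverse bound follows from the stable limit theorem and Fatou's lemma. Summing $p_0(k\delta)\asymp(k\delta)^{1/\alpha-1}$ gives the stated order of $N$.

\section{Discussion}\label{sec:discussion}

At a fixed spacing, the results of \cite{JK} show that reflection can be screened out and that the load does not affect their rate. At wide spacings, reflection is the only source of nonparametric information, and the load determines how often it is seen. Stability itself is not the dividing line. A critical queue, or one overloaded by $o(1/\delta)$, remains learnable for all $\delta=o(n)$, even though a vanishing fraction of its observations is useful.

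The lower bound leaves out two ranges. The first is $\delta<A\log n$. Some restriction of this kind is necessary, since at fixed $\delta$ the rate of \cite{JK} is faster than $N^{-\kappa}$. The second is an overload larger than every negative power of $n$, combined with subpolynomial spacing. There the queue soon leaves the boundary, and the problem is close to plain decompounding. Theorem~\ref{thm:upper} holds in both ranges, but we do not claim that it is optimal there. We have also not addressed adaptation to $\beta$ and $L$.

Finally, Lemma~\ref{lem:step} concerns a single transition and so applies to unequal spacings, whereas the upper bound uses the renewal structure of a regular grid. For a critical queue with finite variance observed at times $k^\theta$, the expected number of idle observations diverges exactly when $\theta\le2$. We expect this to be the threshold for consistent estimation, but we have not proved it.

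\end{document}
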